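\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\Y{\mathcal{Y}}
\def\A{\mathcal{A}}
\def\J{\mathcal{J}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}

\title{From Loss-Specific to Universally $\delta$-Lossless Feature Selection:\\ Sharp Bounds for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a random variable with $M$ values is to be predicted, by an arbitrary real number, from a feature vector, and that for each $[0,1]$-valued loss function some $k$ features have excess minimum risk at most $\delta$. We ask how many features are needed if one subset is to have excess risk at most $\eps$ for all these losses. For $2\delta\le\eps\le 1/3$ and $\log M\ge 8\delta^{-1}\log(1/\delta)$, we show that the worst-case answer is
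\[
k\Big(\frac{\delta}{\eps}+\frac{\delta^2}{\eps^3}\Big)\log M
\]
up to absolute constants. The mutual information bound of Gy\"orfi, Linder and Walk, applied greedily, gives the order $k\delta\eps^{-2}\log M$. This is therefore optimal at both ends of the range of $\eps$, and too large by a factor of order $\delta^{-1/2}$ at the transition point $\eps=\sqrt\delta$. When $M$ is unrestricted, we construct examples in which each loss is served by one feature, while every subset of a prescribed size has excess risk at least $1-\delta$ for some loss. For binary features and fixed $10\delta\le\eps\le1/3$, the worst case over all $M$ has order $k^2$.
\end{abstract}

\section{Introduction}
\label{sec-int}

Let $X=(X^{(1)},\dots,X^{(d)})$ be a random feature vector in $\R^d$ and let $Y$ be a real random variable taking finitely many values. In this paper a \emph{loss function} is a measurable map $\ell:\R\times\R\to[0,1]$. The minimum risk of predicting $Y$ from an observation $Z$ is
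\[
L_\ell^*(Y|Z)=\inf_f\EXP[\ell(Y,f(Z))],
\]
where $f$ ranges over the measurable real functions. Thus a prediction need not be one of the values of $Y$. By coding, it can be a probability forecast, a list of labels, or any other point of a Borel set in a Euclidean space (real numbers that code nothing are given loss $1$).

For $S\subset\{1,\dots,d\}$ put $X_S=(X^{(i)},i\in S)$ and
\[
\Delta_\ell(S)=L_\ell^*(Y|X_S)-L_\ell^*(Y|X),\qquad \Delta(S)=\sup_\ell\Delta_\ell(S).
\]
Gy\"orfi, Linder and Walk \cite{GyLiWa23} studied transformations of $X$, and feature selectors in particular, that must be fixed before the loss is known. The following is their notion of approximate losslessness, specialized to selectors and to losses bounded by one.

\begin{defin}[universally $\eps$-lossless selector]
The set $S$ is \emph{universally $\eps$-lossless} if $\Delta(S)\le\eps$. The smallest size of such a set is denoted by $s(\eps)$.
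\end{defin}

Their main tool for bounded losses \cite[Corollary~1]{GyLiWa23} is the inequality
\begin{equation}
\label{eq-glw}
L_\ell^*(Y|T(X))-L_\ell^*(Y|X)\le\sqrt{\tfrac12\big(I(Y;X)-I(Y;T(X))\big)},
\end{equation}
valid for every measurable $T$. Here $I$ is mutual information, and logarithms are natural unless a base is shown.

A small universal set can exist only if each loss, taken by itself, is served by a small set. We give this necessary condition a name.

\begin{defin}[sparse pair]
The pair $(X,Y)$ is \emph{$(k,\delta)$-sparse} if for every loss function $\ell$ there is a set $S_\ell$ with $|S_\ell|\le k$ and $\Delta_\ell(S_\ell)\le\delta$.
\end{defin}

The price of selecting features before the loss is known is then
\[
s^*(k,M,\delta,\eps)=\sup s(\eps),
\]
the supremum being over all $d$ and all $(k,\delta)$-sparse pairs in which $Y$ takes at most $M$ values.

There are two reasons to expect this price to be low. First, there is no price when $\delta=0$: a set that is lossless for the quadratic scoring rule determines the conditional distribution of $Y$ given $X$, so it is lossless for every $\ell$. Second, the obvious candidates for hard examples, in which unrelated tasks rely on separate features, are not sparse for small $\delta$. Indeed, any finite number of tasks can be averaged into one, and a single set of $k$ features must serve that average.

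Nevertheless, the price is unbounded in $M$ for every $\delta>0$. Our main result (Theorem~\ref{thm-main}) is that
\begin{equation}
\label{eq-main}
s^*(k,M,\delta,\eps)\asymp k\Big(\frac\delta\eps+\frac{\delta^2}{\eps^3}\Big)\log M
\end{equation}
whenever $0<2\delta\le\eps\le1/3$ and $\log M\ge8\delta^{-1}\log(1/\delta)$, where $\asymp$ hides absolute constants. For comparison, a greedy argument based on \eqref{eq-glw} gives an upper bound of order $k\delta\eps^{-2}\log M$. By \eqref{eq-main}, that bound can be improved by a factor of order $\eps+\delta/\eps$, and by no more.

\medskip
\noindent\emph{Relationship with prior work:}

The quantity $\Delta(S)$ is a fixed-prior version of the deficiency of Le Cam \cite{LeC64}. Inequality \eqref{eq-glw} was extended to other information measures by Omanwar et al.\ \cite{OmAlLi25}, and the question in \cite{GyLiWa23} of a universally consistent test for losslessness was answered in the negative by Sutherland \cite{Sut26}. De Heide \cite{DeH26} and Sevetlidis \cite{Sev26} studied what a statistic must retain if Bayes risks are to be preserved exactly when the loss is unknown or changes. These papers do not bound the size of an approximately lossless selector.

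Closer to our question, Hu et al.\ \cite[Appendix~C.4]{Hu26} bound the number of functions that must be selected from a class so that every member of the class is nearly determined by them. Tang et al.\ \cite{Tang26} bound the number of rate-constrained encoders needed to serve finitely many targets under logarithmic loss. In our problem there is one target, the tasks are all bounded losses, and the benchmark is the full feature vector. We are not aware of earlier published bounds on $s^*$.

Several ingredients of our proofs are standard. Lemma~\ref{lem-minimax} is a minimax argument; see Cheng and B\"orgers \cite{ChBo23} for related results on the exact comparison of experiments. Mutual information is used as a potential, as in the regularity lemmas of Frieze and Kannan \cite{FrKa99} and Tao \cite{Tao06}. The use of strong convexity to bound a variance by an excess risk is familiar from learning theory, e.g., Bartlett et al.\ \cite{BaJoMc06}. In the lower bounds, a uniformly random level makes a sum of risks telescope, a device reminiscent of hybrid arguments and of the embezzling states of van Dam and Hayden \cite{vDHa03}. We also use additive secret sharing and the soft covering idea of Wyner \cite{Wyn75}. What we believe to be new is the exchange argument of Lemma~\ref{lem-key}, which gets past the square root in \eqref{eq-glw}, and the examples showing that it is sharp.

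\medskip
\noindent\emph{Organization:}

Section~\ref{sec-upper} contains the upper bound. In Section~\ref{sec-lower} we construct sparse pairs, state two lower bounds, and deduce \eqref{eq-main}. Section~\ref{sec-binary} applies the results to binary features. The longer of the two lower bound proofs is deferred to Section~\ref{sec-proof}, and Section~\ref{sec-concl} lists what remains open.

\section{Constructing universally $\eps$-lossless selectors}
\label{sec-upper}

\subsection{Preliminaries on sparse pairs}

Let $\Y$ be the finite set of values of $Y$. Distributions on $\Y$ are regarded as vectors in $\R^\Y$, with inner product $\ip\cdot\cdot$. Products and real functions of vectors are taken coordinatewise. We will use the standard inequality $\|\sqrt p-\sqrt q\|_2^2\le D(p\|q)$ between Hellinger distance and Kullback-Leibler divergence. It implies that
\begin{equation}
\label{eq-hell}
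\EXP\Big\|\sqrt{P_{Y|X_{S'}}}-\sqrt{P_{Y|X_S}}\Big\|_2^2\le I(Y;X_{S'})-I(Y;X_S)\quad\text{for }S\subset S'.
\end{equation}

The first lemma says that a \emph{randomized} selector pays no price for universality.

\begin{lemma}
\label{lem-minimax}
If $(X,Y)$ is $(k,\delta)$-sparse, then there is a distribution $\lambda$ on the sets $j\subset\{1,\dots,d\}$ with $|j|\le k$ such that $\sum_j\lambda(j)\Delta_\ell(j)\le\delta$ for every loss function $\ell$.
\end{lemma}

\begin{proof}
The set of vectors $(\Delta_\ell(j))_{|j|\le k}$, as $\ell$ varies, is convex. Indeed, the loss $t\ell_1(y,a_1)+(1-t)\ell_2(y,a_2)$, with prediction $(a_1,a_2)$, has excess risk $t\Delta_{\ell_1}+(1-t)\Delta_{\ell_2}$. By sparsity, this set is disjoint from the open orthant $\{z:z_j>\delta\text{ for all }j\}$. A separating hyperplane has a nonzero normal with nonnegative coordinates, and normalizing it gives $\lambda$.
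\end{proof}

We measure the size of the problem by a constant $A\ge1$ such that, for some strictly positive distribution $\pi$ on $\Y$,
\begin{equation}
\label{eq-dom}
\PROB(Y=y\,|\,X)\le A\pi(y)\quad\text{a.s.\ for all }y\in\Y.
\end{equation}
If $Y$ takes at most $M$ values, then \eqref{eq-dom} holds with $A=M$ and $\pi$ uniform.

\begin{lemma}
\label{lem-info}
Let $0<\delta\le1$. If $(X,Y)$ is $(k,\delta)$-sparse and \eqref{eq-dom} holds, then there is a set $S_0$ with $|S_0|\le k$ and
\[
I(Y;X)-I(Y;X_{S_0})\le\delta\log(6A/\delta).
\]
\end{lemma}

\begin{proof}
Take as predictions the distributions $q\le A\pi$, and let
\[
\ell(y,q)=\frac1\Lambda\log\frac{(A+\delta)\pi(y)}{q(y)+\delta\pi(y)}\in[0,1],\qquad\Lambda=\log\frac{A+\delta}\delta.
\]
Put $c=\EXP\log((A+\delta)\pi(Y))$. The prediction $q=P_{Y|X}$ shows that $\Lambda L_\ell^*(Y|X)\le c+H(Y|X)$, where $H$ denotes entropy. Since $(q+\delta\pi)/(1+\delta)$ is a distribution, we also have $\Lambda L_\ell^*(Y|X_S)\ge c-\log(1+\delta)+H(Y|X_S)$ for every $S$. For $S_0=S_\ell$ this gives
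\[
H(Y|X_{S_0})-H(Y|X)\le\delta\Lambda+\delta\le\delta\log(6A/\delta).\qedhere
\]
\end{proof}

\subsection{An upper bound}

\begin{theorem}
\label{thm-upper}
Let $0<\delta\le1$ and $0<\eta\le1$. If $(X,Y)$ is $(k,\delta)$-sparse and \eqref{eq-dom} holds, then
\[
s(\delta+\eta)\le k\left[\frac4\eta+\Big(\frac{12\,\delta}\eta+\frac{1024\,\delta^2}{\eta^3}\Big)\log\frac{6A}\delta\right].
\]
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item The bound does not depend on $d$, and the features may have arbitrary distributions.
\item The greedy argument mentioned in the Introduction runs as follows. Start from $S=S_0$. As long as some $\ell$ has $\Delta_\ell(S)>\delta+\eta$, add $S_\ell$ to $S$. The minimum risk for $\ell$ falls by more than $\eta$, so by \eqref{eq-glw}, with $X_{S\cup S_\ell}$ in place of $X$, the mutual information rises by more than $2\eta^2$. Hence Lemma~\ref{lem-info} gives
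\begin{equation}
\label{eq-greedy}
s(\delta+\eta)\le k\Big[1+\frac\delta{2\eta^2}\log\frac{6A}\delta\Big].
\end{equation}
\end{enumerate}

Suppose that no $k$ further features add more than $\iota$ to the mutual information. Then \eqref{eq-glw} bounds the excess risk by $\delta+\sqrt{\iota/2}$. The next lemma does better after a few more features are added. The idea is that, for a strongly convex loss, two sets drawn from $\lambda$ must make nearly the same prediction, so that their predictions can be exchanged at little cost.

\begin{lemma}
\label{lem-key}
Let $(X,Y)$ be $(k,\delta)$-sparse, let $\iota>0$, and suppose that $S$ satisfies
\begin{equation}
\label{eq-stable}
I(Y;X_{S\cup S'})-I(Y;X_S)\le\iota|S'|/k\quad\text{for all }S'.
\end{equation}
Then for every integer $m\ge1$ there is a set $S^*$ with $|S^*|\le|S|+mk$ such that, for all $0<\kappa\le1$,
\[
\Delta(S^*)\le\delta+\frac\kappa4+8\sqrt{\frac{\delta\iota}\kappa}+3\iota+\sqrt{\frac\iota m}.
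\]
\end{lemma}

\begin{proof}
Let $\lambda$ be as in Lemma~\ref{lem-minimax}, and let $J,J'$ be independent random sets with distribution $\lambda$, independent of $(X,Y)$. For sets $j,j'$ of size at most $k$, define the following functions of $X$:
\[
p=P_{Y|X},\quad p_0=P_{Y|X_S},\quad p_j=P_{Y|X_{S\cup j}},\quad p_{jj'}=P_{Y|X_{S\cup j\cup j'}},\quad\bar p=\sum_j\lambda(j)p_j.
\]
By \eqref{eq-hell} and \eqref{eq-stable},
\begin{equation}
\label{eq-hell2}
\EXP\|\sqrt{p_j}-\sqrt{p_0}\|_2^2\le\iota,\qquad\EXP\|\sqrt{p_{j'}}-\sqrt{p_{jj'}}\|_2^2\le2\iota.
\end{equation}

\emph{Step 1: the choice of $S^*$.} Put $g_j=\sqrt{p_j}-\sqrt{p_0}$, so that $p_j=p_0+2\sqrt{p_0}\,g_j+g_j^2$. Given sets $j_1,\dots,j_m$, let $\hat p=\frac1m\sum_ip_{j_i}$. By the Cauchy-Schwarz inequality,
\[
\|\hat p-\bar p\|_1\le2\Big\|\frac1m\sum_ig_{j_i}-\sum_j\lambda(j)g_j\Big\|_2+\frac1m\sum_i\|g_{j_i}\|_2^2+\sum_j\lambda(j)\|g_j\|_2^2.
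\]
If the $j_i$ are drawn independently from $\lambda$, then by \eqref{eq-hell2} the right hand side has expectation at most $2\sqrt{\iota/m}+2\iota$. We may therefore fix $j_1,\dots,j_m$ with
\begin{equation}
\label{eq-sample}
\tfrac12\EXP\|\hat p-\bar p\|_1\le\sqrt{\iota/m}+\iota.
\end{equation}
Let $S^*=S\cup j_1\cup\dots\cup j_m$. This set does not depend on the loss.

\emph{Step 2: making the loss strongly convex.} Fix $\ell$ and let $\A\subset[0,1]^\Y$ be the closed convex hull of the vectors $\ell(\cdot,y')$, $y'\in\R$. Then $L_\ell^*(Y|Z)=\EXP\min_{a\in\A}\ip a{P_{Y|Z}}$ for every $Z$. Define a new loss, with predictions $a\in\A$, by
\[
\ell'(y,a)=\phi(a(y)),\qquad\phi(t)=(1-\kappa)t+\kappa t^2.
\]
The function $\phi$ maps $[0,1]$ into itself, is $2$-Lipschitz there, and satisfies $t-\kappa/4\le\phi(t)\le t$. Hence
\begin{equation}
\label{eq-bias}
\Delta_\ell(S^*)\le\Delta_{\ell'}(S^*)+\kappa/4.
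\end{equation}
We have $L_{\ell'}^*(Y|Z)=\EXP F(P_{Y|Z})$, where $F(q)=\min_{a\in\A}\ip{\phi(a)}q$. The function $F$ is concave, and $|F(q)-F(q')|\le\frac12\|q-q'\|_1$ for distributions $q,q'$. Since $\Delta_{\ell'}(S\cup j)\le\Delta_{\ell'}(j)$, Lemma~\ref{lem-minimax} gives
\begin{equation}
\label{eq-avg}
\EXP F(p_J)\le\EXP F(p)+\delta.
\end{equation}

As $\A$ is compact, the minimizer in $F(q)$ can be chosen as a Borel function of $q$. Let $\alpha$ and $\alpha_j$ be the minimizers for $p$ and $p_j$, and put $b_j=\phi(\alpha_j)$. First-order optimality of $\alpha$ on the convex set $\A$ yields
\[
\ip{b_j-\phi(\alpha)}p=\ip{\phi'(\alpha)(\alpha_j-\alpha)}p+\kappa\ip{(\alpha_j-\alpha)^2}p\ge\kappa\ip{(\alpha_j-\alpha)^2}p.
\]
Because $b_j$ is a function of $X_{S\cup j}$, we have $\EXP\ip{b_j}p=\EXP F(p_j)$. Thus \eqref{eq-avg} implies $\EXP(\alpha_J(Y)-\alpha(Y))^2\le\delta/\kappa$. Given $(X,Y)$, the variables $b_J(Y)$ and $b_{J'}(Y)$ are independent and identically distributed, and so
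\begin{equation}
\label{eq-var}
\EXP\big(b_J(Y)-b_{J'}(Y)\big)^2\le2\EXP\big(b_J(Y)-\phi(\alpha(Y))\big)^2\le8\delta/\kappa.
\end{equation}

\emph{Step 3: exchanging the predictions.} Let $u=b_J-b_{J'}$. Since $F(\bar p)\le\ip{b_j}{\bar p}$ for each $j$,
\[
\EXP F(\bar p)\le\EXP\ip{b_J}{p_{J'}}=\EXP F(p_{J'})+\EXP\ip u{p_{J'}}.
\]
Interchanging $J$ and $J'$ changes the sign of $u$ and leaves $p_{JJ'}$ unchanged, so $\EXP\ip u{p_{JJ'}}=0$. With $g=\sqrt{p_{J'}}-\sqrt{p_{JJ'}}$, and using $|u|\le1$, we obtain
\begin{align*}
\EXP\ip u{p_{J'}}&=\EXP\ip u{2\sqrt{p_{JJ'}}\,g+g^2}\\
&\le2\sqrt{\EXP\ip{u^2}{p_{JJ'}}}\,\sqrt{\EXP\|g\|_2^2}+\EXP\|g\|_2^2.
\end{align*}
Given $J$ and $J'$, the vector $u$ is a function of $X_{S\cup J\cup J'}$, so $\EXP\ip{u^2}{p_{JJ'}}=\EXP[u(Y)^2]$. Now \eqref{eq-hell2}, \eqref{eq-avg} and \eqref{eq-var} give
\begin{equation}
\label{eq-bar}
\EXP F(\bar p)\le\EXP F(p)+\delta+8\sqrt{\delta\iota/\kappa}+2\iota.
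\end{equation}
Finally, $S^*$ contains each $S\cup j_i$. By the concavity of $F$ and \eqref{eq-sample},
\[
L_{\ell'}^*(Y|X_{S^*})\le\frac1m\sum_i\EXP F(p_{j_i})\le\EXP F(\hat p)\le\EXP F(\bar p)+\sqrt{\iota/m}+\iota.
\]
Together with \eqref{eq-bar} and \eqref{eq-bias}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let
\[
\kappa=\eta,\qquad\iota=\min\Big\{\frac\eta{12},\frac{\eta^3}{1024\,\delta}\Big\},\qquad m=\Big\lceil\frac4{3\eta}\Big\rceil.
\]
With $S_0$ from Lemma~\ref{lem-info}, let $S$ maximize $I(Y;X_S)-\iota|S|/k$ over all sets containing $S_0$. Then \eqref{eq-stable} holds, and comparison with $S_0$ gives $|S|\le k+k\delta\log(6A/\delta)/\iota$. Each of the last four terms in the bound of Lemma~\ref{lem-key} is at most $\eta/4$, so $\Delta(S^*)\le\delta+\eta$. Since $1+m\le4/\eta$, the size of $S^*$ is as claimed.
\end{proof}

\section{Lower bounds}
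\label{sec-lower}

\subsection{A family of sparse pairs}
\label{sec-family}

Both lower bounds use one construction. A sequence of data blocks is processed from left to right, and processing a block replaces it by one measurement. The process is observed at a uniformly random time. The features correspond to the different measurements that could be made at that time.

Let $(Y,B_1,\dots,B_K)$ be any random vector with finitely many values, the blocks $B_s$ lying in a common finite set. Let $(f_j)_{j\in\J}$ be a finite family of functions on that set, and let $1\le w\le K$ be an integer, the number of measurements remembered. Let $\tau$ be uniform on $\{1,\dots,K\}$ and let $J_1,\dots,J_K$ be uniform on $\J$, these variables being independent of each other and of $(Y,B_1,\dots,B_K)$. For $0\le t\le K$ define
\[
Z_t=\Big(t,\ \big(J_s,f_{J_s}(B_s)\big)_{\max(t-w,0)<s\le t},\ (B_s)_{t<s\le K}\Big).
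\]
For $t\ge1$, let $Z_t^j$ be $Z_t$ with $J_t$ replaced by $j$. The features, coded as real numbers, are
\begin{equation}
\label{eq-features}
X^{(j)}=Z_\tau^j,\qquad j\in\J.
\end{equation}

\begin{lemma}
\label{lem-family}
The pair $(X,Y)$ defined by \eqref{eq-features} is $(1,1/K)$-sparse.
\end{lemma}

\begin{proof}
Fix $\ell$ and put $r_t=L_\ell^*(Y|Z_t)\in[0,1]$. The whole vector $X$ is a function of $Z_{\tau-1}$, which reveals $\tau$. Hence $L_\ell^*(Y|X)\ge\frac1K\sum_{t=1}^Kr_{t-1}$. For $t\ge1$, the index $J_t$ is part of $Z_t$ and is independent of all the other underlying variables, so $r_t$ is the average of $L_\ell^*(Y|Z_t^j)$ over $j$. Since each feature reveals $\tau$,
\[
\frac1{|\J|}\sum_{j\in\J}\Delta_\ell(\{j\})\le\frac1K\sum_{t=1}^K(r_t-r_{t-1})\le\frac1K.\qedhere
\]
\end{proof}

It is enough to treat $k=1$, by the following lemma.

\begin{lemma}
\label{lem-share}
Given a $(1,\delta)$-sparse pair $(X,Y)$ in which $X$ takes finitely many values, there is a $(k,\delta)$-sparse pair $(X',Y)$ for which $s(\eps)$ is exactly $k$ times as large, for every $\eps$.
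\end{lemma}

\begin{proof}
Code the features as elements of a finite cyclic group. Replace each $X^{(j)}$ by $k$ shares that are uniformly distributed subject to having sum $X^{(j)}$, using independent randomness for different $j$. Fewer than $k$ shares of a feature are independent of $(X,Y)$ and of the shares of all other features. Thus a set of shares has the same minimum risks as $X_S$, where $S$ consists of the features all of whose shares were selected.
\end{proof}

\subsection{Two examples and the sharp order}

In the first example the measurements are linear functionals.

\begin{theorem}
\label{thm-linear}
\begin{itemize}
\item[\rm(a)] For every $0<\delta<1$ and every integer $N\ge1$, there is a $(1,\delta)$-sparse pair such that $\Delta(S)\ge1-\delta$ whenever $|S|\le N$. The number of values of $Y$ depends on $\delta$ and $N$.
\item[\rm(b)] If $0<\delta\le\eps\le1/3$ and $\log M\ge8(\eps/\delta)\log(64\eps/\delta)$, then for every $k\ge1$,
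\[
s^*(k,M,\delta,\eps)\ge\frac{k\delta}{8\eps}\log M.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $q$ be a prime, let $B_1,\dots,B_K$ be independent and uniform on $\F_q^n$, and let $Y=(B_1,\dots,B_K)$. Use \eqref{eq-features} with $\J=\F_q^n$, $f_j(b)=\ip jb$ and $w=K$. Then $X^{(j)}$ is equivalent to the pair $(O,\ip j{B_\tau})$, where
\[
O=\Big(\tau,\ \big(J_s,\ip{J_s}{B_s}\big)_{s<\tau},\ (B_s)_{s>\tau}\Big).
\]

Let $|S|\le N<n$, and let $E\subset\F_q^n$ be the linear span of $S$. Consider predictions $(a_s,c_s)_{s\le K}$ with $a_s\in\F_q^n\setminus E$ and $c_s\in\F_q$. The loss is $0$ if $\ip{a_s}{B_s}=c_s$ for all $s$, and $1$ otherwise.

The vector $X$ determines $B_\tau,\dots,B_K$, and for $s<\tau$ one can take $a_s=J_s$ unless $J_s\in E$. Thus $L_\ell^*(Y|X)\le Kq^{N-n}$. On the other hand, given $O$ and $(\ip j{B_\tau})_{j\in S}$, the variable $\ip a{B_\tau}$ is uniform for every $a\notin E$. Therefore
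\begin{equation}
\label{eq-linear}
\Delta_\ell(S)\ge L_\ell^*(Y|O,X_S)-L_\ell^*(Y|X)\ge1-\frac1q-Kq^{N-n}.
\end{equation}
Part (a) follows from Lemma~\ref{lem-family} and \eqref{eq-linear} with $K=\lceil1/\delta\rceil$, $n=N+1$ and $q\ge(K+1)/\delta$.

For (b), take $q=2$ and
\begin{equation}
\label{eq-KN}
K=\lceil3\eps/\delta\rceil\le4\eps/\delta,\qquad N=n-\lceil\log_2(8K)\rceil,
\end{equation}
so that the right hand side of \eqref{eq-linear} is at least $3/8$. With probability $1-3\eps$, independently of everything else, replace all features by a common erasure symbol. This multiplies every excess risk by $3\eps$. The new pair is $(1,\delta)$-sparse, and $\Delta(S)\ge9\eps/8$ whenever $|S|\le N$.

Choose $n=\lfloor(\log_2M)/K\rfloor$, so that $Y$ takes at most $M$ values. The assumption on $M$ implies $\log M\ge2K\log(16K)$, and hence
\[
s(\eps)\ge N+1\ge\frac{\log_2M}K-\log_2(16K)\ge\frac{\log_2M}{2K}\ge\frac\delta{8\eps}\log M.
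\]
Lemma~\ref{lem-share} supplies the factor $k$.
\end{proof}

In the second example the measurements are only weakly correlated with $Y$, and only about $\eps/\delta$ of them are remembered. The proof is given in Section~\ref{sec-proof}.

\begin{theorem}
\label{thm-weak}
If $0<2\delta\le\eps\le\sqrt\delta/100$ and $M\ge\delta^{-12}$, then for every $k\ge1$,
\[
s^*(k,M,\delta,\eps)\ge c_0\,\frac{k\delta^2}{\eps^3}\log M,\qquad c_0=\frac1{2\cdot10^7}.
\]
\end{theorem}

The three theorems combine into our main result.

\begin{theorem}
\label{thm-main}
There are absolute constants $c,C>0$ such that for all $k\ge1$, $0<2\delta\le\eps\le1/3$ and $\log M\ge8\delta^{-1}\log(1/\delta)$,
\[
c\,k\Big(\frac\delta\eps+\frac{\delta^2}{\eps^3}\Big)\log M\le s^*(k,M,\delta,\eps)\le C\,k\Big(\frac\delta\eps+\frac{\delta^2}{\eps^3}\Big)\log M.
\]
\end{theorem}

\begin{proof}
Note that $\delta\le1/6$. Apply Theorem~\ref{thm-upper} with $A=M$ and $\eta=\eps-\delta\ge\eps/2$. Since $\log(6M/\delta)\le2\log M$ and $1\le\delta\log M$, the upper bound follows.

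We have $M\ge\delta^{-12}$. Also $64\eps/\delta\le\delta^{-3}$, so the condition on $M$ in Theorem~\ref{thm-linear}(b) holds. If $\eps\le\sqrt\delta/100$, then $\delta/\eps\le\delta^2/\eps^3$ and Theorem~\ref{thm-weak} gives the lower bound. Otherwise $\delta^2/\eps^3\le10^4\delta/\eps$, and Theorem~\ref{thm-linear}(b) gives it.
\end{proof}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item For large $M$, the price per feature $s^*/k$ has order $\delta^{-1}\log M$ at $\eps=2\delta$, order $\sqrt\delta\log M$ at $\eps=\sqrt\delta$, and order $\delta\log M$ at $\eps=1/3$. The bound \eqref{eq-greedy} matches the first and the last of these. At $\eps=\sqrt\delta$ it only gives order $\log M$.
\item At $\eps=2\delta$ an alphabet of polynomial size is enough. Theorems~\ref{thm-upper} and~\ref{thm-weak} give $s^*(k,M,\delta,2\delta)\asymp k\delta^{-1}\log M$ for all $\delta\le1/40000$ and $M\ge\delta^{-12}$.
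\item The examples also separate random from deterministic transformations. By the proof of Lemma~\ref{lem-family}, in Theorem~\ref{thm-linear}(a) one uniformly chosen feature has excess risk at most $\delta$ for every loss. Any $N$ fixed features have excess risk at least $1-\delta$ for some loss.
\end{enumerate}

\section{Application to binary features}
\label{sec-binary}

In the examples above a feature carries many bits. If each feature is a single bit, the dependence on $M$ disappears and the dependence on $k$ becomes quadratic. Let $s^*_{\rm bin}(k,\delta,\eps)$ be the supremum of $s(\eps)$ over all $d$ and all $(k,\delta)$-sparse pairs with $X\in\{0,1\}^d$, where $Y$ may take any finite number of values.

\begin{cor}
\label{cor-binary}
There is an absolute constant $C$ such that for all $0<10\delta\le\eps\le1/3$ and $k\ge20\delta^{-1}\log(1/\delta)$,
\[
\frac\delta{32\eps}\,k^2\le s^*_{\rm bin}(k,\delta,\eps)\le C\Big(\frac\delta\eps+\frac{\delta^2}{\eps^3}\Big)k^2.
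\]
If in addition $\eps\ge\sqrt\delta$, then $s^*_{\rm bin}(k,\delta,\eps)\asymp\delta k^2/\eps$.
\end{cor}

\begin{proof}
For the upper bound we show that \eqref{eq-dom} holds after a small change of $Y$. Let $\pi=P_Y$ and $A_0=2^k/\delta$. Take as predictions the sets $G\subset\Y$ with $\pi(G)\le1/A_0$, with loss $\IND_{y\notin G}$. A rule based on $k$ bits uses at most $2^k$ sets, so it succeeds with probability at most $\delta$. By sparsity, a rule based on $X$ succeeds with probability at most $2\delta$. This applies to
\[
G_X=\{y:\PROB(Y=y\,|\,X)>A_0\pi(y)\},
\]
which satisfies $\pi(G_X)\le1/A_0$. Let $\tilde Y=Y$ if $Y\notin G_X$, and otherwise let $\tilde Y$ be an independent draw from $\pi$. Then $\PROB(\tilde Y\ne Y)\le2\delta$, and $(X,\tilde Y)$ satisfies \eqref{eq-dom} with $A=A_0+1$.

Passing between $Y$ and $\tilde Y$ changes each excess risk by at most $4\delta$. In particular, $(X,\tilde Y)$ is $(k,5\delta)$-sparse. Theorem~\ref{thm-upper}, applied to this pair with $\eta=\eps-9\delta\ge\eps/10$, gives a set that is universally $\eps$-lossless for $Y$. Its size is as claimed because $k\ge1/\delta$ and $\log(6A/(5\delta))=O(k)$.

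For the lower bound use the pair from the proof of Theorem~\ref{thm-linear}(b), with $K$ and $N$ as in \eqref{eq-KN} but with $n=\lfloor k/(2K)\rfloor-2$. Counting the erasure symbol, $O$ takes at most $2^{(n+2)K}$ values, so it can be written as at most $\lfloor k/2\rfloor$ binary features. For each $j$, split the bit $\ip j{B_\tau}$ (set to zero in case of erasure) into $\lceil k/2\rceil$ binary shares, as in Lemma~\ref{lem-share}. Each old feature is determined by at most $k$ new ones, and the old and new feature vectors have the same minimum risks. Thus the new pair is $(k,\delta)$-sparse.

A set of fewer than $\lceil k/2\rceil(N+1)$ new features contains all the shares of at most $N$ of the bits $\ip j{B_\tau}$. By the second inequality in \eqref{eq-linear}, its excess risk is at least $9\eps/8$ for some loss. Our assumptions imply $k\ge4K\log_2(64K)$, and so
\[
N+1\ge\frac k{2K}-\log_2(64K)\ge\frac k{4K}.
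\]
Therefore $s(\eps)\ge k^2/(8K)\ge\delta k^2/(32\eps)$.
\end{proof}

\section{Proof of Theorem~\ref{thm-weak}}
\label{sec-proof}

Let $N=\lfloor c_0\delta^2\eps^{-3}\log M\rfloor$. By Lemma~\ref{lem-share}, it suffices to find a $(1,\delta)$-sparse pair, with $X$ finite-valued and $Y$ taking at most $M$ values, for which $s(\eps)>N$. If $N=0$, take $X=Y$ to be a fair bit. From now on $N\ge1$.

\medskip
\noindent\emph{Step 1: parameters.}
The assumptions imply $\delta\le1/40000$ and $\eps\le1/20000$. Let $K=\lceil1/\delta\rceil\le2/\delta$. Let $w$ and $r$ be the smallest odd integers with $w\ge48\eps K$ and $r\ge4\log(w/\eps)$, and put
\[
R=rw,\qquad n=8rN,\qquad\nu=Kn,\qquad\rho=48\eps\sqrt{w/r}.
\]
Since $\eps K\ge2$, we have $w\le49\eps K$. Consequently $w\le K/2$, $w\le98\eps/\delta$, and $r\le4\log(98/\delta)+2\le1/\delta$. Moreover,
\begin{align}
R\rho^2&=(48\eps w)^2\le(4704\,\eps^2/\delta)^2\le1/2,\label{eq-Rrho}\\
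\nu\rho^2&=18432\,NK\eps^2w\le4\cdot10^6N\eps^3/\delta^2\le\tfrac14\log M.\label{eq-nurho}
\end{align}

\medskip
\noindent\emph{Step 2: a bound for majority votes.}
Consider $R$ independent random signs, of which $u$ have mean $\rho$ and the others have mean zero. Let $\theta(u)$ be the probability that their sum is negative. We claim that $\theta$ is decreasing and
\begin{equation}
\label{eq-theta}
\theta(R-r)\ge\theta(R)+12\eps.
\end{equation}
Since $R$ is odd, $\theta(u)-\theta(u+1)$ equals $\rho/2$ times the probability that the $R-1$ unchanged signs sum to zero. If these have means $\beta_i\in\{0,\rho\}$, that probability is
\[
2^{-(R-1)}\sum_{x:\,\sum_ix_i=0}\ \prod_i(1+\beta_ix_i)\ \ge\ 2^{-(R-1)}\binom{R-1}{(R-1)/2}\prod_i\sqrt{1-\beta_i^2}.
\]
Here we used the inequality of arithmetic and geometric means and the fact that $x_i=1$ for half of the sign vectors in the sum. By $\binom{2i}i4^{-i}\ge1/(2\sqrt i)$ and \eqref{eq-Rrho}, the right hand side is at least $(2R)^{-1/2}(1-R\rho^2)^{1/2}\ge1/(2\sqrt R)$. Summing $r$ differences gives $\theta(R-r)-\theta(R)\ge r\rho/(4\sqrt R)=12\eps$.

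\medskip
\noindent\emph{Step 3: the pair.}
Let $V$ be a $K\times n$ array of signs with a distribution $Q$ to be chosen. Let $W_{s,i}=V_{s,i}\xi_{s,i}$, where the $\xi_{s,i}$ are signs with mean $\rho$. Let $C_1,\dots,C_K$ be fair signs and let $\sigma$ be uniform on $\{1,\dots,K\}$. The array $V$ and the variables $\xi_{s,i}$, $C_s$ and $\sigma$ are all independent. Writing $W_s$ for row $s$ of $W$, set
\[
Y=(\sigma,C_\sigma,V),\qquad B_s=(C_s,W_s).
\]
Let $\J$ be the family of $2r$-element subsets of $\{1,\dots,n\}$, let $f_j(B_s)=(W_{s,i})_{i\in j}$, and define $X$ by \eqref{eq-features}. By Lemma~\ref{lem-family}, the pair is $(1,\delta)$-sparse for every $Q$.

\medskip
\noindent\emph{Step 4: a loss that defeats a given set, for uniform $Q$.}
Fix $S\subset\J$ with $|S|\le N$. Since enlarging $S$ cannot increase $\Delta(S)$, we may assume that $S$ is nonempty, so that $X_S$ reveals $\tau$. The set of columns $U=\bigcup_{j\in S}j$ has at most $n/4$ elements.

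A prediction is a triple $(t,c,g)$ with $t\in\{w,\dots,K\}$, $c\in\{-1,1\}^K$ and $g\in\{-1,0,1\}^{K\times n}$. The array $g$ must have exactly $r$ nonzero entries in each of the rows $t-w+1,\dots,t$, all in columns outside $U$, and no other nonzero entries. The loss is $\ell=(\ell_1+\ell_2)/2$, where
\[
\ell_1=\tfrac14\IND_{\sigma\le t}+\IND_{\sigma>t,\ c_\sigma\ne C_\sigma},\qquad\ell_2=\IND_{\ip gV<0}.
\]
The first part penalizes a choice of $t$ far from $\tau$. The second asks for guesses of $V$ in columns that $S$ does not measure.

Given $X$ or $X_S$, the index $\sigma$ is uniform, $C_1,\dots,C_\tau$ are fair signs independent of it, and the remaining $C_s$ are known. So for a given $t$ the smallest conditional expectation of $\ell_1$ is
\begin{equation}
\label{eq-clock}
\frac t{4K}+\frac{\max(\tau-t,0)}{2K}=\frac{\tau+|t-\tau|}{4K}\ge\frac{t^*}{4K},\qquad t^*=\max(\tau,w),
\end{equation}
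with equality at $t=t^*$.

Let $Q$ be the uniform distribution $Q_0$. Given $X$ or $X_S$, the entries of $V$ are then independent. The entry $V_{s,i}$ has mean $\rho W_{s,i}$ if $W_{s,i}$ is observed, and mean zero otherwise. If $u$ positions in the support of $g$ are observed, the conditional expectation of $\ell_2$ is therefore at least $\theta(u)\ge\theta(R)$. It equals $\theta(u)$ when $g$ agrees with $W$ at these positions.

The full vector $X$ reveals the rows $s\ge\tau$ of $W$, and the positions $J_s$ of each row $s\ge1$ with $\tau-w<s<\tau$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63},
\[
\PROB(|J_s\cap U|>r)\le e^{-2(2r)(1/4)^2}=e^{-r/4}\le\eps/w.
\]
Hence, with probability at least $1-\eps$, there is a prediction with $t=t^*$ all of whose $R$ positions are observed. It follows that
\begin{equation}
\label{eq-honest}
2L_\ell^*(Y|X)\le\frac{\EXP t^*}{4K}+\theta(R)+\eps.
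\end{equation}

Now consider a prediction based on $X_S$. The conditional expectation of $\ell_1+\ell_2$ is always at least $t^*/(4K)+\theta(R)$. On the event $\{\tau\ge w\}$ it is larger by at least $12\eps$, in each of the following three cases.
\begin{itemize}
\item If $t\ge\tau+w$, then \eqref{eq-clock} exceeds $t^*/(4K)$ by at least $w/(4K)\ge12\eps$.
\item If $\tau\le t<\tau+w$, then $g$ has $r$ positions in row $\tau$. They lie outside $U$, so they are unobserved and \eqref{eq-theta} applies.
\item If $t<\tau$, then $g$ has $r$ positions in row $t-w+1\le\tau-w$. This row has been forgotten, and \eqref{eq-theta} applies again.
\end{itemize}
Since $\PROB(\tau\ge w)\ge1/2$, we get $2L_\ell^*(Y|X_S)\ge\EXP t^*/(4K)+\theta(R)+6\eps$. Together with \eqref{eq-honest}, this gives
\begin{equation}
\label{eq-ideal}
\Delta_\ell(S)\ge5\eps/2\quad\text{when }Q=Q_0.
\end{equation}

\medskip
\noindent\emph{Step 5: reducing the alphabet of $Y$.}
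Under $Q_0$ the variable $Y$ has too many values. We replace $Q_0$ by a distribution with small support that nearly preserves all the risks in Step~4, for all $S$ at once.

For sign arrays $x,v$ let $\psi(x,v)=\prod_{s,i}(1+\rho x_{s,i}v_{s,i})$, so that $\PROB(W=x|V=v)=2^{-\nu}\psi(x,v)$. Let $\mathcal H$ consist of the constant function $1$ and the functions $v\mapsto\IND_{\ip gv<0}$ for nonzero $g\in\{-1,0,1\}^{K\times n}$. Then $|\mathcal H|\le3^\nu$. Define
\[
\Gamma(Q)=2^{-\nu}\sum_x\max_{h\in\mathcal H}\Big|\sum_v\big(Q(v)-Q_0(v)\big)\psi(x,v)h(v)\Big|.
\]
Take any loss from Step~4 and any rule based on $X$. Once $\tau$, $\sigma$, the $J_s$, the $C_s$ and $W=x$ are fixed, the prediction is fixed. Then $\ell_1$ is a constant in $[0,1]$, and $\ell_2=h(V)$ for some $h\in\mathcal H$. Thus the risks of the rule under $Q$ and under $Q_0$ differ by at most $\Gamma(Q)$. The same is then true of $L_\ell^*(Y|X)$ and of $L_\ell^*(Y|X_S)$.

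Let $Q$ be the empirical distribution of $m=\lfloor M/(2K)\rfloor\ge M\delta/8$ independent draws $v_1,\dots,v_m$ from $Q_0$. We use the following standard consequence of symmetrization and the subgaussian maximal inequality (see Boucheron et al.\ \cite{BoLuMa13}): if $\mathcal F$ is a finite class of functions with $|f|\le G$ for all $f\in\mathcal F$, then
\[
\EXP\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mf(v_i)-\EXP f(v_1)\Big|\le2\sqrt{\frac{2\log(2|\mathcal F|)\,\EXP[G(v_1)^2]}m}.
\]
For each $x$ we apply it to $\mathcal F=\{\psi(x,\cdot)h:h\in\mathcal H\}$ with $G=\psi(x,\cdot)$. Here $\EXP[G(v_1)^2]=(1+\rho^2)^\nu$ and $\log(2|\mathcal F|)\le2\nu$, so
\[
\big(\EXP\Gamma(Q)\big)^2\le\frac{16\,\nu e^{\nu\rho^2}}m\le\frac{16\,e^{2\nu\rho^2}}{\rho^2m}\le\frac{128}{\rho^2\delta\sqrt M}\le\delta^2.
\]
The third inequality uses \eqref{eq-nurho}. The last uses $\rho^2\ge48^2\eps^2/r\ge48^2\delta^3$ and $M\ge\delta^{-12}$.

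Fix a realization with $\Gamma(Q)\le\delta\le\eps/2$. Then $Y$ takes at most $2Km\le M$ values, and the pair is $(1,\delta)$-sparse. By \eqref{eq-ideal}, every $S$ with $|S|\le N$ has $\Delta(S)\ge5\eps/2-2\Gamma(Q)>\eps$. Hence $s(\eps)\ge N+1$, as required.\qed

\section{Concluding remarks}
\label{sec-concl}

For large alphabets and $2\delta\le\eps\le1/3$, we have found the worst-case order of the number of features needed to replace loss-specific selectors by a universal one. Greedy use of the square-root bound \eqref{eq-glw} gives this order when $\eps$ is comparable to $\delta$ or to $1$, and not in between.

Several cases are left open. Our lower bounds require $M$ to be large, and we do not know the order of $s^*$ for fixed $M$ as $\delta\to0$. Theorem~\ref{thm-main} does not cover $\delta<\eps<2\delta$. For binary features, the two bounds in Corollary~\ref{cor-binary} differ in order when $\eps$ is much smaller than $\sqrt\delta$. The upper bounds use sparsity for losses with arbitrary predictions, and we make no claim about the variant in which predictions are confined to the $M$ values of $Y$. Finally, our results concern the size of a universal selector. The problem of finding a smallest one efficiently, raised in \cite{GyLiWa23}, is not addressed here.

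\begin{thebibliography}{99}

\bibitem{BaJoMc06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{J. Amer. Statist. Assoc.}, 101:138--156, 2006.

\bibitem{BoLuMa13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{ChBo23}
X.~Cheng and T.~B\"orgers.
Dominance and optimality.
Working paper, 2023.

\bibitem{vDHa03}
W.~van Dam and P.~Hayden.
Universal entanglement transformations without communication.
\emph{Phys. Rev. A}, 67:060302, 2003.

\bibitem{FrKa99}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220, 1999.

\bibitem{GyLiWa23}
L.~Gy\"orfi, T.~Linder, and H.~Walk.
Lossless transformations and excess risk bounds in statistical inference.
\emph{Entropy}, 25(10):1394, 2023.

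\bibitem{DeH26}
R.~de Heide.
Statistical reduction before the target is known: two boundary results.
arXiv:2609.05286.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Hu26}
L.~Hu, A.~Jayant, P.~Li, P.~Okoroafor, and A.~Shetty.
Communication complexity of universal features.
arXiv:2610.27402.

\bibitem{LeC64}
L.~Le Cam.
Sufficiency and approximate sufficiency.
\emph{Ann. Math. Statist.}, 35:1419--1455, 1964.

\bibitem{OmAlLi25}
A.~Omanwar, F.~Alajaji, and T.~Linder.
Bounds on the excess minimum risk via generalized information divergence measures.
arXiv:2505.24117.

\bibitem{Sev26}
V.~Sevetlidis.
Loss-shift transfer via Bayes quotients.
arXiv:2606.13178.

\bibitem{Sut26}
D.~J. Sutherland.
Conditional independence is not (quite) pointwise testable.
arXiv:2609.24221.

\bibitem{Tang26}
D.~Tang, Z.~Liu, J.~Zhou, et al.
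Minimax universal encoder libraries.
arXiv:2612.48516.

\bibitem{Tao06}
T.~Tao.
Szemer\'edi's regularity lemma revisited.
\emph{Contrib. Discrete Math.}, 1:8--28, 2006.

\bibitem{Wyn75}
A.~D. Wyner.
The common information of two dependent random variables.
\emph{IEEE Trans. Inform. Theory}, 21:163--179, 1975.

\end{thebibliography}

\end{document}
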